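Claude

*Autonomous unpublished manuscript*

Article

# Exact Step Sizes for a Relaxed Inertial Monotone+Skew Method under Small Inertia and Moderate Relaxation

**Abstract:** We consider the relaxed inertial forward–backward–half-forward method applied to the monotone+skew form of $0\in Ax+L^*BLx+Cx$, with constant step size, relaxation $\lambda$ and inertia $\alpha$. Its known convergence conditions are inherited from general three-operator inclusions. We show that they are not sharp for the composite problem. Suppose that $C$ is the gradient of a smooth convex function, that $\mu=\lambda(1+2\alpha)/(1+\alpha)$ lies in $[1,7/5]$, and that $\alpha$ is below an explicit bound. We determine the exact step size threshold, which depends on $(\alpha,\lambda)$ only through $\mu$. Below it, the iterates converge weakly. At and above it, they can cycle on a planar quadratic problem. For a merely cocoercive $C$, with $\alpha=0$ and $1\le\lambda<2$, we also enlarge the known range, and we show that the gradient threshold can fail.

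**Keywords:** forward–backward–half-forward splitting; monotone+skew model; inertia; relaxation; exact step size

## 1. Introduction

Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces. We are concerned with the composite inclusion

$$\text{find }x\in\mathcal H\text{ such that }0\in Ax+L^*BLx+Cx,\tag{1}$$

where $A$ and $B$ are maximal monotone, $L:\mathcal H\to\mathcal G$ is bounded and linear, and $C$ is $\beta$-cocoercive. We always assume that (1) has a solution. With $A=\partial f$, $B=\partial g$ and $C=\nabla h$, it is the optimality condition of the convex problem

$$\min_{x\in\mathcal H}\ f(x)+g(Lx)+h(x).\tag{2}$$

The monotone+skew model of Briceño-Arias and Combettes [2] rewrites (1) on $\mathcal H\oplus\mathcal G$ as $0\in(M+S+N)(x,y)$, where

$$M(x,y)=Ax\times B^{-1}y,\qquad S(x,y)=(L^*y,-Lx),\qquad N(x,y)=(Cx,0).$$

The forward–backward–half-forward (FBHF) method of Briceño-Arias and Davis [4], which extends Tseng's method [3], solves this inclusion for step sizes

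$$\gamma<\chi=\frac{4\beta}{1+\sqrt{1+16\beta^2\|L\|^2}}.$$

Zong, Tang and Zhang [5] added inertia $\alpha$ and relaxation $\lambda$, and applied the resulting RIFBHF method to (1) and (2). A larger parameter range follows from Maulén, Roldán and Vega ([6], Theorem 3.6). For constant parameters and $\gamma<\chi$, their condition reads

$$\frac{\gamma}{\beta}<4-2\lambda(1+\gamma^2\|L\|^2)\,\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2}.\tag{3}$$

For $\alpha=0$, condition (3) also follows from Latafat and Patrinos [7]. None of these derivations uses the fact that $M$ is a product of two operators.

Larger steps are known for other primal–dual iterations. Li and Yan [8] and Banert, Upadhyaya and Giselsson [9] obtained the sharp factor $4/3$ for the Chambolle–Pock method. Dai and Yan [10] showed that this gain does not carry over unchanged to several three-function schemes. These methods, like Roldán's extension of the Condat–Vũ method [11], evaluate the two resolvents sequentially, and results about them do not cover the parallel iteration studied here.

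The experiments in [5] use the excluded endpoint $\gamma=\chi$. This suggests a question: *where does RIFBHF really stop converging on the composite problem, and how do inertia and relaxation move that boundary?* Put

$$\mu=\lambda\,\frac{1+2\alpha}{1+\alpha}.$$

For $C=\nabla h$, $1\le\mu\le7/5$ and $\alpha$ below an explicit small bound, we find the boundary exactly (Corollary 1). It depends on $(\alpha,\lambda)$ only through $\mu$ and lies strictly beyond (3). For $\mu=1$, it lies strictly beyond $\chi$. For cocoercive $C$, $\alpha=0$ and $1\le\lambda<2$, we also improve (3), without claiming exactness.

Our proof compares nearby iterates with each other, as in [9]. The weights are multipliers of Zames–Falb type [12], a tool used for optimization methods in [14]. Positivity of the Lyapunov function comes from a continuation argument modelled on that of Megretski and Rantzer [13]. Our extremal problem has the same shape as the example in [10], namely two subspaces and a rank-one quadratic.

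Section 2 collects the tools. Section 3 proves convergence, and Section 4 proves sharpness. Section 5 evaluates the bounds, and Section 6 concludes.

## 2. Preliminaries

We follow the notation of [1]. Thus $J_A=(I+A)^{-1}$, and $\iota_V$ is the indicator function of $V$. The operator $M+S+N$ is maximal monotone. Its set of zeros $\mathcal Z$ is nonempty, and the first component of each zero solves (1). For a sequence $(a_k)$, we write

$$\Delta a_k=a_{k+1}-a_k,\qquad \bar a_k=a_{k+1}+a_k.$$

If $h$ is convex and $\nabla h$ is $c$-Lipschitz, then by Theorem 18.15 of [1],

$$h(x)\ge h(x')+\langle\nabla h(x'),x-x'\rangle+\frac1{2c}\|\nabla h(x)-\nabla h(x')\|^2.\tag{4}$$

**Lemma 1** ([15]). *Let $0\le\alpha<1$, and let $\varphi_k,\epsilon_k\ge0$ satisfy $\sum\epsilon_k<\infty$ and $\varphi_{k+1}\le\varphi_k+\alpha(\varphi_k-\varphi_{k-1})+\epsilon_k$. Then $(\varphi_k)$ converges.*

**Lemma 2** (Opial; [1], Lemma 2.47). *Suppose that $\|z_k-z^*\|$ converges for each $z^*\in\mathcal Z$ and that all weak cluster points of $(z_k)$ lie in $\mathcal Z$. Then $(z_k)$ converges weakly to a point of $\mathcal Z$.*

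## 3. The Monotone+Skew RIFBHF Algorithm

With constant $\gamma,\lambda>0$ and $\alpha\in[0,1)$, iteration (28) of [5] starts from $z_0,z_1\in\mathcal H\oplus\mathcal G$ and reads

$$\begin{cases}
w_k=(x_k,y_k)=z_k+\alpha(z_k-z_{k-1}),\\
p_k=J_{\gamma A}(x_k-\gamma L^*y_k-\gamma Cx_k),\\
q_k=J_{\gamma B^{-1}}(y_k+\gamma Lx_k),\\
z_{k+1}=(1-\lambda)w_k+\lambda\big(p_k+\gamma L^*(y_k-q_k),\ q_k-\gamma L(x_k-p_k)\big).
\end{cases}\tag{5}$$

For $1\le\mu<2$, put $\omega=\mu/2$ and $\rho=1/\omega-1\in(0,1]$. Fix $\ell>0$ with $\ell^2<\rho$; it will be an upper bound for $\gamma\|L\|$. Define

$$e=\rho-\ell^2,\qquad P=\rho^2+\ell^2,\qquad Q=1+\rho+e,\qquad D=P+e^2.$$

Then $D=\ell^2Q+2e^2$ and $D+Q=(1+\rho)^2+e^2$. Let $\kappa_0$ be the positive root of

$$\Pi(s)=(D+Q)s^2+2ePs-PQ,$$

and set

$$c^*(\mu,\ell)=\begin{cases}\dfrac{\mu(Q+e^2)}2,&\kappa_0\le e,\\[2mm]\dfrac{2\mu eP\kappa_0}{P-\kappa_0^2},&\kappa_0\ge e,\end{cases}
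\qquad\quad c^\circ(\mu,\ell)=2\mu e\Big(1+\frac{\ell^2}{(1+e)^2}\Big).\tag{6}$$

We treat two settings together, each with its own constants $c_0,\kappa,m$.

**(G)** $C=\nabla h$ with $h$ convex, $1\le\mu\le7/5$, and $\alpha\le\alpha^*(\mu,\ell)$. Here

$$c_0=c^*,\quad\kappa=\max\{e,\kappa_0\},\quad m=1-\frac{\ell^2\kappa^2}{P-\kappa^2},\quad\alpha^*=\Big(\frac{48\mu}{c^*(1-\kappa)}+\frac{24}{me}\Big)^{-1/2}.$$

**(C)** $C$ is cocoercive, $\alpha=0$, and $1\le\lambda=\mu<2$. Here

$$c_0=c^\circ,\qquad\kappa=1,\qquad m=\frac{2e(1+\rho)}{(1+e)Q}.$$

For $u,u'\in\mathcal H$, define

$$\begin{aligned}
F_1&=-\omega e\|u\|^2-\omega^2\langle u-u',u'+\ell^2u\rangle,\\
F_2&=-\omega e\ell^{-2}\|u'\|^2+\omega^2\langle u-u',u'+\ell^2u\rangle,\\
F(u,u')&=F_1+(1-m)F_2+\frac{c_0}{4\kappa}\|u-(1-\kappa)\omega(u-u')\|^2.
\end{aligned}$$

For a linear $K:\mathcal H\to\mathcal G$ with $\|K\|\le\ell$ and for $U=(u,v)\in\mathcal H\oplus\mathcal G$, define

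$$WU=(r,s)=(u-K^*v,\ v+Ku),\qquad X(U)=\langle Kr,s\rangle,\qquad o=u-(1-\kappa)\omega r,$$

$$E_1(u)=\rho\|u\|^2-\|Ku\|^2,\qquad E_2(v)=\rho\|v\|^2-\|K^*v\|^2.$$

Since $W-I$ is skew, $W$ is invertible and $\|WU\|^2=\|U\|^2+\|Ku\|^2+\|K^*v\|^2$.

**Proposition 1.**

(i) *The constants of (G) satisfy $1/3<\kappa<1$, $0<m<1$ and $0<c^*\le4$. With $x=\omega(u-u')$ and $p=x-u$,*

$$F_2=-\frac{\omega}{\ell^2}\big(eP\|x\|^2+D\langle x,p\rangle+e\|p\|^2\big),\qquad F=-\frac{\omega\,\Pi(\kappa)}{4\kappa(P-\kappa^2)}\|\kappa x+p\|^2\le0.\tag{7}$$

(ii) *The constants of (C) satisfy $0<m<1$ and $F\le0$.*

(iii) *In both settings,*

$$F_K(U):=-\omega E_1(u)-(1-m)\omega E_2(v)-m\omega^2X(U)+\frac{c_0}{4\kappa}\|o\|^2\le0.$$

**Proof.** (i) We have $(1+\ell^2)\kappa^2<P$. For $\kappa=e$, this follows from $e<\rho\le1$. For $\kappa=\kappa_0$, it follows from $(D+Q)\kappa_0^2<PQ$ and $D\ge\ell^2Q$. Hence $0<m<1$, and $\kappa<1$ because $P\le1+\ell^2$.

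If $e>1/3$, then $\kappa>1/3$. If $e\le1/3$, then $\rho\ge3/7$ gives $9P=9(\rho^2+\rho-e)>5/2$. Therefore

$$9\Pi(1/3)=(1+\rho)^2+e^2-P(9+9\rho+3e)<\tfrac19-\tfrac12(1+\rho)<0,$$

and $\kappa_0>1/3$.

On the first branch of (6), $c^*\le\omega(1+\rho)^2\le2$. On the second, $\Pi(\kappa)=0$ gives $2eP\kappa\le Q(P-\kappa^2)$, so $c^*\le2\omega Q\le4$.

Substituting $u=x-p$ and $u'=-\rho x-p$ gives the formula for $F_2$, together with $F_1=\omega(Q\langle x,p\rangle-e\|p\|^2)$. Consequently,

$$\frac{P-\kappa^2}{\omega}\big(F_1+(1-m)F_2\big)=-eP\|\kappa x-p\|^2-\Pi(\kappa)\langle x,p\rangle.$$

The last term of $F$ equals $\frac{c^*}{4\kappa}\|\kappa x-p\|^2$, and both branches of (6) can be written as

$$c^*=\omega\,\frac{4eP\kappa-\Pi(\kappa)}{P-\kappa^2}.\tag{8}$$

Now (7) follows from $4\kappa\langle x,p\rangle=\|\kappa x+p\|^2-\|\kappa x-p\|^2$ and $\Pi(\kappa)\ge0$.

(ii) Here $m>0$ and $1-m=\frac{1+\ell^2+e(1-\ell^2)}{(1+e)Q}>0$. Collecting coefficients gives

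$$F=-\frac{\omega e(1-\ell^2)}{\ell^2(1+e)^2Q}\,\|\ell^2u+(1+e)u'\|^2.$$

(iii) Put $u'=K^*v$ and $T=\ell^2I-K^*K\succeq0$. Then

$$E_1(u)=e\|u\|^2+\langle Tu,u\rangle,\qquad X(U)=\langle u-u',u'+\ell^2u-Tu\rangle.$$

Expanding $\|\ell^2v-Ku'\|^2\ge0$ gives $E_2(v)\ge e\ell^{-2}\|u'\|^2+\rho\ell^{-4}\langle Tu',u'\rangle$. Thus

$$F_K(U)\le F(u,u')-\omega\Big[(1-m\omega)\langle Tu,u\rangle+m\omega\langle Tu,u'\rangle+\frac{(1-m)\rho}{\ell^4}\langle Tu',u'\rangle\Big].$$

The inequality $F(0,\cdot)\le0$ yields $m\omega\ell^2\le(1-m)e\le(1-m)\rho$. Also, $m\omega\ell^2\le\omega\rho=1-\omega\le1-m\omega$. Multiplying these two bounds shows that the bracket is nonnegative. □

We next normalize the iteration. Fix $z^*=(x^*,y^*)\in\mathcal Z$, and put $K=\gamma L$ and $c=\gamma/\beta$. Translate $z^*$ to the origin, and replace $A$, $B^{-1}$ and $C$ by

$$\gamma\big(A(\cdot+x^*)+L^*y^*+Cx^*\big),\qquad\gamma\big(B^{-1}(\cdot+y^*)-Lx^*\big),\qquad\gamma\big(C(\cdot+x^*)-Cx^*\big).$$

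The step size is now $1$, all three graphs contain $(0,0)$, and $C$ is $1/c$-cocoercive. In (G), $C=\nabla h$ for a new convex $h$ with $h\ge h(0)=0$.

Write $\delta_k=\Delta z_k$, $n_k=Cx_k$, $U_k=(u_k,v_k)=(x_k-p_k,y_k-q_k)$ and $d_k=(r_k,s_k)=WU_k$. Then (5) becomes

$$z_{k+1}=w_k-\lambda d_k,\qquad a_k:=u_k-K^*y_k-n_k\in Ap_k,\qquad b_k:=v_k+Kx_k\in B^{-1}q_k.\tag{9}$$

All these sequences are linear functions of neighbouring terms of $(z_k)$ and $(n_k)$. With $\Gamma_k=\|z_k\|^2-\alpha\|z_{k-1}\|^2$, direct expansion gives

$$\langle a_k+n_k,p_k\rangle+\langle b_k,q_k\rangle=\langle d_k,w_k\rangle-\|U_k\|^2,\tag{10}$$

$$2\lambda\langle d_k,w_k\rangle=-\Delta\Gamma_k+\lambda^2\|d_k\|^2+\alpha(1+\alpha)\|\delta_{k-1}\|^2.\tag{11}$$

A *remainder* $\mathcal R_k$ is a bounded quadratic form in $(\delta_{k+j},n_{k+j})_{|j|\le J}$ plus, in (G), a linear combination of the values $h(x_{k+j})$, $|j|\le J$. The integer $J$, the form and the coefficients may depend only on $K$ and the scalar parameters. We write $\phi_k\lesssim\psi_k$ if $\phi_k+\Delta\mathcal R_k\le\psi_k$ for some remainder and all $k$ beyond a fixed index, and $\phi_k\simeq\psi_k$ in case of equality. In particular, $\mathcal R_{k+1}\simeq\mathcal R_k$ for every remainder.

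**Proposition 2.** *Assume (G) or (C), $\|K\|\le\ell$ and $c<c_0$. There are $M_0\ge0$ and $\varepsilon_0,\varepsilon>0$, depending only on the scalar parameters, such that*

(i) $\Delta\big(\Gamma_k+M_0\|\delta_{k-1}\|^2\big)\le-\varepsilon_0\|\delta_k\|^2+2\lambda\langle n_k,u_k\rangle$;

(ii) $\Delta\Gamma_k\lesssim-\varepsilon\big(\|\delta_k\|^2+\|n_k\|^2\big)$.

**Proof.** By Proposition 1 and the definition of $\alpha^*$, both settings satisfy

$$\alpha^2\le\min\Big\{\frac1{42},\frac e{24}\Big\},\qquad(1+2\alpha)(1-\alpha)^2\ge1-3\alpha^2\ge\frac{13}{14}.\tag{12}$$

(i) This is the usual inertial estimate; compare [5,6]. Monotonicity and (10) give

$$\langle d_k,w_k\rangle\ge\frac{\|d_k\|^2}{1+\ell^2}-\langle n_k,u_k\rangle.$$

Moreover,

$$\lambda^2\|d_k\|^2=\|\delta_k-\alpha\delta_{k-1}\|^2\ge(1-\alpha)\|\delta_k\|^2-\alpha(1-\alpha)\|\delta_{k-1}\|^2.$$

Put $\varphi=2/(\lambda(1+\ell^2))-1>0$. Then (11) yields (i) with $M_0=\alpha(1+\alpha)+\varphi\alpha(1-\alpha)$ and $\varepsilon_0=\varphi(1-\alpha)^2-\alpha(1+\alpha)$. By (12),

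$$(1+\alpha)\varepsilon_0=\frac{e(1+2\alpha)(1-\alpha)^2}{1+\ell^2}-4\alpha^2>0.$$

(ii) Put

$$\xi=\frac{1-\kappa}2\in[0,\tfrac13),\qquad\eta=\frac{\alpha^2}{1+2\alpha},\qquad\theta=\frac{\eta}{1+\alpha},\qquad\zeta_k=x_k-\frac{n_k}c,$$

and define

$$\mathcal C_k^\pm=\langle n_k,\zeta_k+\xi(\zeta_{k\pm1}-\zeta_k)\rangle,\qquad\mathcal C_k=(1-\theta)\mathcal C_k^++\theta\,\mathcal C_k^-,\qquad\mathcal B_k=\langle\Delta b_k,\Delta q_k\rangle,$$

$$\Sigma_k=\langle a_k,p_k\rangle+\langle b_k,q_k\rangle-\frac m4\mathcal B_k+\mathcal C_k.$$

We bound $\Sigma_k$ from above using only the linear relations, and then bring in the graph inclusions.

*Step 1: inertia as a perturbation of relaxation.* Let $\hat U_k=-(\lambda W)^{-1}\delta_k$, $\tilde U_k=\hat U_k+\hat U_{k-1}$ and $\tilde d_k=(\tilde r_k,\tilde s_k)=W\tilde U_k$. Then

$$U_k=\hat U_k-\alpha\hat U_{k-1},\qquad\bar U_k=\tilde U_{k+1}-\alpha\tilde U_k,\qquad\Delta w_k=-2\omega W(U_k+\eta\tilde U_k).\tag{13}$$

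For a bounded quadratic form $\mathcal Q$ and scalars $a,b$, we have

$$\mathcal Q(a\hat U_k-b\hat U_{k-1})\simeq(a+b)^2\mathcal Q(\hat U_k)-ab\,\mathcal Q(\tilde U_k).$$

Taking $(a,b)=(1,\alpha)$ and $(a,b)=(1+\eta,\alpha-\eta)$ gives

$$\begin{aligned}(1+\alpha)^2\mathcal Q(\hat U_k)&\simeq\mathcal Q(U_k)+\alpha\mathcal Q(\tilde U_k),\\ \mathcal Q(U_k+\eta\tilde U_k)&\simeq\mathcal Q(U_k)+\eta(1-\alpha+\eta)\mathcal Q(\tilde U_k).\end{aligned}\tag{14}$$

Apply the first relation to $\mathcal Q=\|W\cdot\|^2$ in (11). By (10),

$$\langle a_k+n_k,p_k\rangle+\langle b_k,q_k\rangle\simeq-\frac{\Delta\Gamma_k}{2\lambda}-\omega E_1(u_k)-\omega E_2(v_k)+\omega\eta\|\tilde d_k\|^2.\tag{15}$$

*Step 2: the dual increment.* Let $\langle\cdot,\cdot\rangle_*$ be the inner product on $\mathcal G$ induced by $I+KK^*$. From (13),

$$\mathcal B_k=-\|\Delta v_k\|^2-2\omega\langle\Delta v_k,v_k+\eta\tilde v_k\rangle_*+4\omega^2X(U_k+\eta\tilde U_k).$$

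Here $-2\langle\Delta v_k,v_k\rangle_*\simeq\|\Delta v_k\|_*^2$. Since $\Delta v_k=\Delta\tilde v_k-(1+\alpha)\Delta\hat v_{k-1}$ and $\langle\Delta\hat v_{k-1},\tilde v_k\rangle_*\simeq0$, we also have

$$-2\langle\Delta v_k,\tilde v_k\rangle_*\simeq\|\Delta\tilde v_k\|_*^2\ge0.$$

Using (14) and $|X(\tilde U_k)|\le\frac12\|\tilde d_k\|^2$, we obtain

$$-\mathcal B_k\lesssim\omega E_2(\Delta v_k)-4\omega^2X(U_k)+2\omega^2\eta\|\tilde d_k\|^2.$$

Finally, $E_2(\Delta v_k)\simeq4E_2(v_k)-E_2(\bar v_k)$ and $E_2\ge e\|\cdot\|^2$. Hence

$$-\frac m4\mathcal B_k\lesssim m\omega E_2(v_k)-m\omega^2X(U_k)-\frac{m\omega e}4\|\bar v_k\|^2+\frac{m\omega^2\eta}2\|\tilde d_k\|^2.\tag{16}$$

*Step 3: the forward term.* Put $\eta_1=\alpha\eta/(1+2\alpha)$. By (13),

$$(1-\theta)\Delta x_k-\theta\Delta x_{k-1}=-2\omega\big(r_k+\eta_1(\tilde r_k+\tilde r_{k-1})\big).$$

Also, $\langle n_k,n_{k\pm1}-n_k\rangle\simeq\frac12\|\bar n_k\|^2-2\|n_k\|^2$. With $o_k=u_k-2\omega\xi r_k$, it follows that

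$$\mathcal C_k-\langle n_k,p_k\rangle\simeq\langle n_k,o_k\rangle-\frac\kappa c\|n_k\|^2-\frac\xi{2c}\|\bar n_k\|^2-2\omega\xi\eta_1\langle\bar n_k,\tilde r_k\rangle.$$

By Young's inequality, the sum of the last two terms is at most $-\frac{\xi}{4c_0}\|\bar n_k\|^2+4\xi c_0\omega^2\eta_1^2\|\tilde d_k\|^2$. Furthermore,

$$\begin{aligned}\langle n_k,o_k\rangle-\frac\kappa{c_0}\|n_k\|^2&=\frac{c_0}{4\kappa}\|o_k\|^2-\frac\kappa{c_0}\Big\|n_k-\frac{c_0}{2\kappa}o_k\Big\|^2\\&\lesssim\frac{c_0}{4\kappa}\|o_k\|^2-\frac\kappa{4c_0}\Big\|\bar n_k-\frac{c_0}{2\kappa}\bar o_k\Big\|^2.\end{aligned}$$

Put $\varepsilon_1=\kappa(1/c-1/c_0)>0$. Maximizing over $\bar n_k$ gives

$$\mathcal C_k-\langle n_k,p_k\rangle\lesssim\frac{c_0}{4\kappa}\|o_k\|^2-\varepsilon_1\|n_k\|^2-\frac{c_0(1-\kappa)}{16\kappa(1+\kappa)}\|\bar o_k\|^2+4\xi c_0\omega^2\eta_1^2\|\tilde d_k\|^2.\tag{17}$$

*Step 4: absorbing the inertial errors.* Set

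$$\mathcal M_k=\frac{m\omega e}4\|\bar v_k\|^2+\frac{c_0(1-\kappa)}{16\kappa(1+\kappa)}\|\bar o_k\|^2.$$

In (C), we have $\eta=0$, so the terms in $\tilde d_k$ vanish. In (G), we have $m\omega/2\le0.35$, $\eta_1\le\alpha\eta$ and $4\xi c_0\omega\alpha^2\eta<0.01$. In either case, the sum of (15)–(17) and Proposition 1(iii) give

$$\Sigma_k\lesssim-\frac{\Delta\Gamma_k}{2\lambda}-\varepsilon_1\|n_k\|^2-\mathcal M_k+1.36\,\omega\eta\|\tilde d_k\|^2.$$

Consider (G). By (13), $(1-\alpha)^2\|\tilde U_k\|^2\lesssim\|\bar U_k\|^2$. Together with $\|W\|^2\le2$ and (12), this yields

$$1.36\,\omega\eta\|\tilde d_k\|^2\lesssim3\omega\alpha^2\|\bar U_k\|^2.$$

Since $2\omega\xi<1/2$, the definition of $o_k$ gives $\|\bar u_k\|\le\|\bar o_k\|/(1-2\omega\xi)+\|\bar v_k\|$. Moreover,

$$2(1-2\omega\xi)^2\ge2(0.3+0.7\kappa)^2\ge\kappa(1+\kappa).$$

By the Cauchy–Schwarz inequality,

$$3\omega\alpha^2\|\bar U_k\|^2\le3\omega\alpha^2\Big(\frac{32}{c^*(1-\kappa)}+\frac8{m\omega e}\Big)\mathcal M_k=\Big(\frac{\alpha}{\alpha^*}\Big)^2\mathcal M_k\le\mathcal M_k.$$

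Thus, in both settings,

$$\Sigma_k\lesssim-\frac{\Delta\Gamma_k}{2\lambda}-\varepsilon_1\|n_k\|^2.\tag{18}$$

So far, no graph inclusion has been used and no remainder has involved $h$. Therefore (18) also holds with $(z_k,n_k)$ replaced by $(\Delta z_k,\Delta n_k)$. Call the resulting left side $\Sigma_k^\Delta$. The analogue of $\Gamma_k$ is then a remainder, so $\Sigma_k^\Delta\lesssim0$.

*Step 5: the lower bound.* Choose $\nu\geq0$ with $\nu(1-m)\ge m/4$ and $\nu(1-3\xi)\ge\xi$. We claim that

$$0\lesssim\Sigma_k+\nu\Sigma_k^\Delta.\tag{19}$$

The terms involving $A$ are nonnegative by monotonicity. For $B^{-1}$, we have $\langle b_k,q_k\rangle\ge0$, $\mathcal B_k\ge0$ and

$$\langle\Delta^2b_k,\Delta^2q_k\rangle=2\mathcal B_k+2\mathcal B_{k+1}-\langle b_{k+2}-b_k,q_{k+2}-q_k\rangle\lesssim4\mathcal B_k.$$

Its contribution to (19) is therefore $\gtrsim(\nu(1-m)-m/4)\mathcal B_k\ge0$.

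Cocoercivity gives $\langle n_k,\zeta_k\rangle\ge0$ and $\langle\Delta n_k,\Delta\zeta_k\rangle\ge0$. This settles (C), where $\xi=0$.

In (G), put $\phi_k=h(x_k)-\|n_k\|^2/(2c)$. Inequality (4) says that

$$\Phi_{i,j}:=\phi_i-\phi_j-\langle n_j,\zeta_i-\zeta_j\rangle\ge0.$$

These quantities satisfy

$$\langle\Delta n_k,\Delta\zeta_k\rangle=\Phi_{k+1,k}+\Phi_{k,k+1},\qquad\langle n_j-n_l,\zeta_i-\zeta_j\rangle=\Phi_{i,l}-\Phi_{i,j}-\Phi_{j,l}.$$

Write $\Phi_k^+=\Phi_{k+1,k}$ and $\Phi_k^-=\Phi_{k,k+1}$. Since $\phi_k$ and $\Phi_k^\pm$ are remainders, for either sign we get

$$\langle n_k,\zeta_{k\pm1}-\zeta_k\rangle\simeq-\Phi_k^\pm,\qquad\langle\Delta n_k,\Delta\zeta_k\rangle\ge\Phi_k^\pm,\qquad\langle\Delta n_k,\Delta\zeta_{k\pm1}\rangle\gtrsim-2\Phi_k^\pm.$$

Hence

$$\mathcal C_k^\pm+\nu\langle\Delta n_k,(1-\xi)\Delta\zeta_k+\xi\Delta\zeta_{k\pm1}\rangle\gtrsim\big(\nu(1-3\xi)-\xi\big)\Phi_k^\pm\ge0.$$

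Averaging with weights $1-\theta$ and $\theta$ proves (19).

Combining (18), (19) and $\Sigma_k^\Delta\lesssim0$ gives $\Delta\Gamma_k\lesssim-2\lambda\varepsilon_1\|n_k\|^2$. On the other hand, $\lambda\|u_k\|\le\|\delta_k\|+\|\delta_{k-1}\|$, so part (i) and Young's inequality give

$$\Delta\Gamma_k\lesssim-\frac{\varepsilon_0}2\|\delta_k\|^2+\frac8{\varepsilon_0}\|n_k\|^2.$$

A convex combination of these two estimates, with small weight on the second, proves (ii). □

The remainder hidden in Proposition 2(ii) has no evident sign, so we cannot simply sum the inequality. We deal with this by switching on $C$ gradually.

**Proposition 3.** *Under the assumptions of Proposition 2, $\sum_k(\|\delta_k\|^2+\|n_k\|^2)<\infty$.*

**Proof.** For $t\in[0,1]$, replace $C$ by $tC$ and $h$ by $th$ in the normalized problem, keeping $c$ fixed. The origin remains a solution, and Proposition 2 holds with the same constants and the same formula for the remainder. Put

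$$Z_k=(z_{k-1},z_k),\qquad\mathcal N_k^2=\|\delta_{k-1}\|^2+\|\delta_k\|^2+\|n_k\|^2.$$

By Proposition 2(ii), $\Delta(\Gamma_k+\mathcal R_k)\le-\frac\varepsilon2\mathcal N_k^2$ for some remainder. For a fixed large $J$, the quantity

$$V_t(Z_k)=\Gamma_{k+J}+\mathcal R_{k+J}+\frac\varepsilon2\sum_{j=0}^{J-1}\mathcal N_{k+j}^2$$

is a function of $t$ and $Z_k$ alone. For every starting pair and every $k\ge1$, it satisfies

$$V_t(Z_{k+1})\le V_t(Z_k)-\frac\varepsilon2\mathcal N_k^2.\tag{20}$$

The constants below do not depend on $t$ or on the starting pair. The map $Z_k\mapsto Z_{k+1}$ fixes $0$ and is Lipschitz, uniformly in $t$. Changing $t$ to $t'$ changes its value by $O(|t-t'|\,\|Z_k\|)$. Since $|h(x)-h(x')|\le c(\|x\|+\|x'\|)\|x-x'\|$, we obtain

$$|V_t(Z)-V_{t'}(Z)|\le M_1|t-t'|\,\|Z\|^2.\tag{21}$$

We have $\|Z_{k+1}-Z_k\|\le\mathcal N_k$. By Lipschitz continuity, each $\delta_j$ and $n_j$ occurring in $V_t(Z_k)$ is therefore $O(\mathcal N_k)$. Each function value satisfies $0\le th(x_j)\le\langle n_j,x_j\rangle=O(\|Z_k\|\mathcal N_k)$. Also, $\Gamma_{k+J}=\frac{1-\alpha}2\|Z_k\|^2+O(\|Z_k\|\mathcal N_k)$. By Young's inequality,

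$$V_t(Z_k)\ge\frac{1-\alpha}4\|Z_k\|^2-M_2\mathcal N_k^2.\tag{22}$$

For $t=0$, we have $n_k=0$, and Proposition 2(i) shows that $\Gamma_k$ is bounded above. As $\alpha<1$, the sequence $(z_k)$ is bounded, and summing Proposition 2(i) gives $\mathcal N_k\to0$. By (20) and (22), $V_0\ge0$ everywhere.

Now suppose that $V_t\ge0$ everywhere. Then (20) gives $V_t(Z_1)\ge\frac\varepsilon2\mathcal N_1^2$. By (22),

$$V_t(Z)\ge\varepsilon_2\|Z\|^2\quad\text{for all }Z,\qquad\varepsilon_2=\frac{1-\alpha}{4(1+2M_2/\varepsilon)}.$$

By (21), $V_{t'}\ge0$ whenever $|t'-t|\le\varepsilon_2/M_1$. Finitely many such steps lead from $t=0$ to $t=1$. Summing (20) for $t=1$ completes the proof. □

**Theorem 1.** *Let $\gamma\|L\|\le\ell$, where $\ell>0$ and $\ell^2<2/\mu-1$. Assume one of the following:*

(i) *$C=\nabla h$ with $h$ convex, $1\le\mu\le7/5$, $0\le\alpha\le\alpha^*(\mu,\ell)$, and $\gamma/\beta<c^*(\mu,\ell)$;*

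(ii) *$\alpha=0$, $1\le\lambda<2$, and $\gamma/\beta<c^\circ(\lambda,\ell)$.*

*Then the sequence $(z_k)$ generated by (5) converges weakly to a point of $\mathcal Z$, whose first component solves (1).*

**Proof.** Normalize at an arbitrary $z^*\in\mathcal Z$. By Proposition 3, the sequences $(\delta_k)$, $(n_k)$ and $(U_k)$ are square summable. Proposition 2(i) gives

$$\Delta\Gamma_k\le M_0\|\delta_{k-1}\|^2+2\lambda\|n_k\|\|u_k\|,$$

and the right side is summable. By Lemma 1, $\|z_k-z^*\|$ converges.

In the normalized variables, (9) gives

$$d_k+(Cp_k-Cx_k,0)\in(M+S+N)(p_k,q_k).$$

The left side tends to $0$, and so does $(p_k,q_k)-z_k$. The graph of a maximal monotone operator is sequentially weak–strong closed, so every weak cluster point of $(z_k)$ is a zero. Lemma 2 now applies. □

## 4. Sharpness for the Composite Problem

**Theorem 2.** *Let $\gamma>0$, $0\le\alpha<1$, $1\le\mu\le7/5$ and $0<\ell<\sqrt\rho$. Take $\mathcal H=\mathcal G=\mathbb R^2$ and $\gamma L=\ell I$.*

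(i) *There is an instance of (2) with $\gamma/\beta=c^*(\mu,\ell)$ on which (5) has an orbit $z_k=(-1)^kz_0$ with nonzero primal component. In it, $f$ and $g$ are indicators of subspaces and $h$ is quadratic.*

(ii) *If $\alpha=0$ and $\kappa_0>e$, there is an instance of (1) with $\gamma/\beta<c^*(\mu,\ell)$ on which (5) has a nonconvergent orbit. Hence the gradient assumption in Theorem 1(i) cannot be removed.*

**Proof.** (i) We use the constants of (G). Since

$$\kappa D-e(P+\kappa^2)=(\kappa-e)(P-e\kappa)\ge0,\tag{23}$$

there are $x,p\in\mathbb R^2$ with

$$\|x\|=1,\qquad\|p\|=\kappa,\qquad\langle x,p\rangle=-\frac{e(P+\kappa^2)}D.$$

Put $u=x-p$, $u'=-\rho x-p$, $v=u'/\ell$ and $y=\omega(v+\ell u)$, so that $(x,y)=\omega W(u,v)$. Set

$$q=y-v,\qquad n=\frac{c^*}2\Big(x-\frac p\kappa\Big),\qquad a=u-\ell y-n,\qquad b=v+\ell x.$$

Expansion gives $\langle a+n,p\rangle=F_1$ and $\langle b,q\rangle=F_2$.

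By (7), $F_2=0$. Also $F=0$, because either $\Pi(\kappa)=0$, or $\kappa=e$ and then $p=-\kappa x$ by (23). Since $-\langle n,p\rangle=\frac{c^*}{4\kappa}\|\kappa x-p\|^2$, we conclude that

$$\langle a,p\rangle=0,\qquad\langle b,q\rangle=0.$$

Moreover, $n\ne0$ and $c^*\langle n,x\rangle=\|n\|^2$. Choose

$$f=\iota_{\mathbb Rp},\qquad g=\iota_{\{q\}^\perp},\qquad h=\frac{c^*}{2\gamma}\,\frac{\langle n,\cdot\rangle^2}{\|n\|^2}.$$

Then $0\in\mathcal Z$ and $\gamma\nabla h(x)=n$. The resolvents in (5) are the projections onto $\mathbb Rp$ and $\mathbb Rq$. At $w=(x,y)$, their arguments are $p+a$ and $q+b$, so they return $p$ and $q$. The next iterate is

$$w-\lambda W(u,v)=\Big(1-\frac\lambda\omega\Big)w=-\frac{w}{1+2\alpha}.$$

The iteration is linear, so $z_k=(-1)^kw/(1+2\alpha)$ is an orbit, with $w_k=(-1)^kw$.

(ii) Identify $\mathbb R^2$ with $\mathbb C$ and keep $u,v$ from (i). For small real $\tau$, redefine

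$$(x,y)=(\omega+i\tau)W(u,v),\qquad(p,q)=(x-u,y-v),\qquad n=\frac c2\Big(x-\frac{|x|}{|p|}p\Big),$$

and define $a,b$ as before. Then $c\langle n,x\rangle=|n|^2$. Put $X=X(u,v)$, which is nonnegative because $F_2=0$. Expansion now gives

$$\langle b,q\rangle=\tau^2X\ge0,\qquad\langle a,p\rangle=F_1-\tau^2X+\frac c4\big(|u|^2-(|x|-|p|)^2\big).$$

The last expression vanishes at $(\tau,c)=(0,c^*)$. At $\tau=0$, we have

$$|x|-|p|=1-\kappa\ne0,\qquad\partial_\tau|x|=0,\qquad\partial_\tau|p|^2=\frac2\omega\langle p,ix\rangle\ne0.$$

The last inequality holds because (23) is strict, so $p$ is not a real multiple of $x$. Thus $\partial_\tau\langle a,p\rangle\neq0$, and $\langle a,p\rangle>0$ for some $\tau$ and some $c<c^*$.

Let $\gamma A$, $\gamma B^{-1}$ and $\gamma C$ be multiplication by $a/p$, $b/q$ and $n/x$, respectively. If $q=0$, take $B=0$ instead. Then $A$ and $B$ are maximal monotone, and $C$ is $(\gamma/c)$-cocoercive. Starting from $(x,y)$, each iteration multiplies the point by

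$$1-\frac{2\omega}{\omega+i\tau}=-\frac{\omega-i\tau}{\omega+i\tau},$$

which has modulus one and differs from $1$. □

**Corollary 1.** *Fix $\beta,\Lambda>0$ and $1\le\mu\le7/5$. The equation*

$$\gamma/\beta=c^*(\mu,\gamma\Lambda)$$

*has a unique root $\gamma^*\in(0,\sqrt\rho/\Lambda)$. Let $0\le\alpha\le\alpha^*(\mu,\gamma^*\Lambda)$ and $\lambda=\mu(1+\alpha)/(1+2\alpha)$. For $\gamma>0$, the following are equivalent:*

(a) *$\gamma<\gamma^*$;*

(b) *(5) converges weakly from all starting points on every instance of (1) in which $\|L\|\le\Lambda$ and $C$ is the $1/\beta$-Lipschitz gradient of a convex function;*

(c) *(5) converges from all starting points on every such instance that comes from (2) with $\mathcal H=\mathcal G=\mathbb R^2$.*

*The implication (c)⇒(a) holds for every $\alpha\in[0,1)$. Moreover, $\gamma^*/\beta>4-2\mu(1+(\gamma^*\Lambda)^2)$. In particular, $\gamma^*>\chi$ when $\mu=1$ and $\Lambda=\|L\|$.*

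**Proof.** Comparing Theorem 1(ii) with Theorem 2(i) at $\alpha=0$ gives

$$c^*\ge c^\circ>2\mu e=4-2\mu(1+\ell^2).\tag{24}$$

By (8), $c^*$ is continuous in $\ell$. By (24), it stays away from $0$ as $\ell\to0$. As $e\to0$, the number $\kappa_0^2$ tends to $PQ/(D+Q)\in(0,P)$, so $c^*\to0$. Hence a root $\gamma^*$ exists.

Take $\ell=\gamma^*\Lambda$. Theorem 1(i) gives (a)⇒(b), and (b)⇒(c) is immediate. If $\gamma\ge\gamma^*$, the example of Theorem 2(i) has $\|L\|=\ell/\gamma\le\Lambda$, and its gradient has Lipschitz constant $c^*/\gamma\le1/\beta$. Thus (c) fails, whatever $\alpha$ is.

The equivalence at $\alpha=0$ shows that the root is unique. The last assertions follow from (24), since $\chi$ solves $\gamma/\beta=2-2\gamma^2\Lambda^2$. □

**Remark 1** (Balancing inertia and relaxation). The conditions in [5,6] charge for inertia through the factor

$$\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2}=\frac{1+2\alpha}{1+\alpha}+\frac{4\alpha^2}{(1+\alpha)(1-\alpha)^2}.$$

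In the range of Corollary 1, only the first summand affects the threshold. Together with (24), this identity also shows that the threshold lies strictly beyond (3).

**Remark 2** (The product structure is essential). On $\mathbb R\oplus\mathbb R$, take $\gamma=\lambda=1$, $\alpha=0$, $L=\ell\in(0,1)$ and $Cx=2(1-\ell^2)x$, so that $\gamma=\chi$. Keep $S$ and $N$, but replace $M$ by the normal cone of the line spanned by $(-1,\ell)$. One FBHF step then sends $(1,\ell)$ to its negative. Thus skewness of $S$ and the gradient form of $N$ do not by themselves allow the step $\chi$.

## 5. Numerical Illustration

The numbers in this section are rounded evaluations of our formulas. For $\mu=1$, the first branch of (6) applies when $e^4-2e^3+9e^2\ge4$, that is, for $\ell^2$ up to about $0.297$. There it reads

$$c^*=2-\tfrac32\ell^2+\tfrac12\ell^4.$$

As $\ell\to1$, the ratio of $c^*$ to the classical bound $2-2\ell^2$ tends to $2$. Table 1 gives some values.

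**Table 1.** Upper bounds on $\gamma/\beta$, and the inertia bound, for $\mu=1$.

| $\gamma^2\Vert L\Vert^2$ | Condition (3), $\alpha=0$ | $c^\circ$ (cocoercive) | $c^*$ (gradient, exact) | $\alpha^*$ |
|---|---|---|---|---|
| 0.25 | 1.500 | 1.622 | 1.656 | 0.080 |
| 0.50 | 1.000 | 1.222 | 1.309 | 0.065 |
| 0.75 | 0.500 | 0.740 | 0.796 | 0.036 |
| 0.90 | 0.200 | 0.349 | 0.363 | 0.016 |

The gain in $\gamma$ itself is smaller. For $\mu=\beta=1$ and $\Lambda=1/2$, we get $\chi\approx1.236$ and $\gamma^*\approx1.365$. For the deblurring constants $\beta=1$ and $\Lambda^2=8$ of [5], we get $\chi\approx0.324$ and $\gamma^*\approx0.337$. The choice $\gamma=\chi$, $\alpha=0$, $\lambda=1$ made there is thus strictly inside the convergence region.

The final comparison in [5] uses $\gamma=\chi$ with two inertial settings:

- For $(\alpha,\lambda)=(0.2,0.9)$, we have $\mu=1.05$ and $c^*(\mu,\chi\Lambda)\approx0.262<\chi/\beta$.
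- For $(\alpha,\lambda)=(0.6,0.8)$, we have $\mu=1.1$ and $\chi^2\Lambda^2>\rho$, so $\chi>\gamma^*$.

Both settings therefore cycle on some convex problem obeying the same bounds $\beta$ and $\Lambda$. They lie outside the hypotheses of the theorems in [5], and this worst-case statement says nothing about the particular images tested there.

## 6. Conclusions

On the monotone+skew form of the composite inclusion, RIFBHF admits larger steps than the general theory predicts. For a convex gradient, constant parameters, $1\le\mu\le7/5$ and $\alpha\le\alpha^*$, we found the exact threshold and a planar two-cycle that attains it. The constants $7/5$ and $\alpha^*$ come from the proof and were not optimized. We have not determined the exact region for larger inertia, for $\mu$ outside this interval, or for general cocoercive operators.
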